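# A Short Termination Proof for an Amended Nonconvex Proximal Bundle Method with Exact Penalty

Claude

*Autonomous unpublished manuscript*

**Abstract.** Shen, Guo, and Xu proposed a bundle method for minimizing a weakly semismooth function $f$ under a convex constraint $F\le 0$. Their main theorem says that it stops at an approximately stationary point. As printed, the theorem is false: its conclusion has $F$ where $F_+=\max\{F,0\}$ is needed, and the method can repeat one null step forever. We amend the method locally and give a short proof of the intended result. Under the original assumptions, which include a compact level set of $f$, a bounded feasible set, and Slater's condition, the amended method stops after finitely many steps at an approximately stationary point of the penalty function, for all positive tolerances. The proof rests on one monotone quantity and the optimality condition of the subproblem. It uses no dual program, saddle-point estimate, or convergent subsequence of directions.

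## 1. Introduction and Motivation

Bundle methods minimize a nonsmooth function through polyhedral models assembled from its subgradients. For convex functions their convergence is well understood [1–3]. In [4], Kiwiel treats convex constraints by an exact penalty whose coefficient is raised only when necessary.

Without convexity, a linearization can lie above the function. One remedy is to shift it downward [1, 5]. In [6], Fuduli, Gaudioso, and Giallombardo use such linearizations to build a second, concave model. Shen, Guo, and Xu [7] combine this construction with Kiwiel's penalty. Short termination proofs are known for methods that follow Goldstein subgradients directly, both without constraints [8] and with them [9]. Those methods have neither a cutting plane model nor a changing penalty, so their analyses do not cover the method of [7].

Our subject is Theorem 5 of [7]. It asserts that the method stops at a point $x$, with penalty coefficient $c$, where $\partial^G_\varepsilon f(x)+c\,\partial^G_\varepsilon F(x)$ contains a vector of norm at most $\delta$. **This literal statement is false**, as Section 5 shows. The abstract of [7] announces approximate stationarity of the penalty function, which requires $F_+$ in place of $F$. We prove that statement for the method with the three amendments listed in Section 3. We add no assumption on the problem, and we keep both models, the parameter ranges, and the option of bounded storage.

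The only earlier argument we know for the theorem is the one in [7]. It derives a dual program and passes through four lemmas. Ours is simpler in three ways.

* The subproblem is the proximal step of a single convex function. Its optimality condition replaces the dual program and, with the Slater point, bounds the penalty in a few lines.
* The quantity $(f-\inf f)/c+F_+$ never increases, even when $c$ changes. It both confines the iterates and limits the number of serious steps.
* Inner and outer iterations need no separate analysis. A pass can end in four ways, and we show in turn that each occurs finitely often.

These tools have earlier sources. Dividing a merit function by its penalty parameter is a known device in smooth optimization; see, for example, [10]. Bounding the penalty by a Slater point follows [4, 7]. The argument for the stationarity test comes from [6, 7]. The growth of the subproblem value along null steps is classical [1–3], and the line search condition is of the kind used in [1, 5].

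Sections 2 and 3 describe the model and the algorithm. Section 4 contains the proof, Section 5 the counterexamples, and Section 6 a summary.

## 2. Derivation of the Model

The problem is

$$\min_{x\in\mathbb R^n} f(x)\quad\text{subject to}\quad F(x)\le 0, \tag{1}$$

with $f:\mathbb R^n\to\mathbb R$ locally Lipschitz and $F:\mathbb R^n\to\mathbb R$ convex. Put

$$P=F_+,\qquad e(x,c)=f(x)+cP(x).$$

For a locally Lipschitz function $h$, the Clarke subdifferential $\partial_C h$ is bounded on bounded sets, and it is the usual subdifferential when $h$ is convex [11]. The Goldstein subdifferential [12] is

$$\partial^G_\varepsilon h(x)=\operatorname{conv}\bigcup_{\|y-x\|\le\varepsilon}\partial_C h(y).$$

An oracle supplies function values and subgradients $g_f(y)\in\partial_C f(y)$ and $g_F(y)\in\partial F(y)$. Set $g_P(y)=g_F(y)$ if $F(y)>0$, and $g_P(y)=0$ otherwise. Then $g_P(y)\in\partial P(y)$.

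Let $x$ be the current stability center. The *cut* of $h\in\{f,P\}$ at $y$ is the affine function

$$\ell(w)=h(y)-h(x)+g_h(y)^\top(x+w-y).$$

It is *far* if $\|y-x\|>\varepsilon$ and *central* if $y=x$. The bundle consists of three finite sets.

* $B^P$ contains cuts of $P$, including the central one.
* $B^+$ contains cuts of $f$, including the central one. They are used in the shifted form $\bar\ell(w)=\min\{\ell(w),\,g_f(y)^\top w\}$, which is affine with the same slope as $\ell$.
* $B^-$ contains only far cuts of $f$ with $\ell(0)>0$, that is, with negative linearization error.

Define

$$H^P=\max_{\ell\in B^P}\ell,\qquad H^+=\max_{\ell\in B^+}\bar\ell,\qquad H^-=\min_{\ell\in B^-}\ell,$$

with $H^-=+\infty$ if $B^-$ is empty. For $u>0$, the quadratic subproblem of [7] takes the form

$$\min_{w,v_f,v_P}\ v_f+cv_P+\frac u2\|w\|^2\quad\text{subject to}\quad H^+(w)\le v_f\le H^-(w),\quad H^P(w)\le v_P, \tag{2}$$

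with one linear constraint for each cut. Eliminating $v_f$ and $v_P$ gives

$$z=\min_w\Big\{\varphi(w)+\frac u2\|w\|^2\Big\},\qquad
\varphi(w)=\begin{cases}H^+(w)+cH^P(w)&\text{if }H^+(w)\le H^-(w),\\ +\infty&\text{otherwise.}\end{cases} \tag{3}$$

The function $\varphi$ is closed and convex, because $H^+$ and $H^P$ are convex and $H^-$ is concave. Adding cuts can only increase it. Also $\varphi(0)=0$, since $H^+(0)=H^P(0)=0<H^-(0)$. Thus $z\le0$, and (3) has a unique minimizer $d$. The predicted change in $e$ is $v=\varphi(d)$.

## 3. Algorithm

The proximal parameter is raised by the map $T$ defined by

$$\frac1{T(u)}-\frac1{u_{\max}}=(1-r)\Big(\frac1u-\frac1{u_{\max}}\Big),\qquad 0<u\le u_{\max}. \tag{4}$$

**Algorithm 1** (the method of [7], amended).

**Step 0 (Initialization).** Choose a feasible point $x=x^1$, a coefficient $c=c_1>0$, and parameters $\varepsilon,\delta>0$, $0<m<\rho<1$, $0<r<1<R$, and $\kappa_{\max}\in[0,1)$. Start with an empty bundle.

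**Step 1 (Safeguards).** Include the two central cuts and put $g=g_f(x)+cg_P(x)$. If $\|g\|\le\delta$, stop with $g^*=g$. Otherwise set

$$u_{\max}=\frac{\|g\|}{r\varepsilon},\qquad u_{\min}=\frac{u_{\max}}R,\qquad \theta=\frac{r\delta}{u_{\max}}.$$

**Step 2 (Direction).** Choose $u\in[u_{\min},u_{\max}]$. Directly after a null step, $u$ must be at least the value left by that step. Solve (2) for $d$ and $v$. If $\|d\|>\theta$, go to Step 5.

**Step 3 (Penalty).** Choose $\kappa\in[0,\kappa_{\max}]$. If $B^-=\varnothing$ and $P(x)+H^P(d)>\kappa P(x)$, double $c$ and go to Step 1.

**Step 4 (Stationarity test).** Delete all far cuts. Let $g^*$ be the shortest vector in

$$\operatorname{conv}\{\text{slopes in }B^+\}+c\operatorname{conv}\{\text{slopes in }B^P\}. \tag{5}$$

If $\|g^*\|\le\delta$, stop. Otherwise replace $u_{\min}$ by $T(u_{\min})$ and go to Step 2.

**Step 5 (Serious step).** If $e(x+d,c)>e(x,c)+mv$, go to Step 6. Otherwise replace $x$ by $x+d$. Keep any of the cuts, recomputed and sorted for the new center as in Section 2, and go to Step 1.

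**Step 6 (Null step).** Optionally delete noncentral cuts whose multipliers in (2) are zero. Add the cut of $P$ at $x+d$ to $B^P$. Then do one of the following and go to Step 2.

(a) If the cut $\ell$ of $f$ at $x+d$ is far and $\ell(0)>0$, add it to $B^-$ and replace $u$ by $T(u)$.

(b) Otherwise add to $B^+$ the cut $\ell$ of $f$ at a point $x+td$, $0<t\le1$, for which

$$\bar\ell(d)+c\,[P(x+d)-P(x)]\ge\rho v. \tag{6}$$

The amendments to the printed method are as follows.

1. **Constraint cuts.** We use cuts of $F_+$ instead of $F$ (see Example 1). Step 4 also deletes the far ones, so that $g^*$ involves only nearby subgradients. The permanent constant cut of [7] becomes the ordinary cut of $P$ at a feasible point. Remark 4 covers keeping it permanently.
2. **Null steps.** Condition (6) tests the values of the new cuts at $d$, whereas [7] tests only their slopes (see Example 2). The descent test now precedes the search for $t$, since that search may have no solution when descent holds.
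3. **Penalty.** We double $c$ only when $B^-$ is empty, and then recompute the safeguards. The first change makes the aggregate slope of $f$ a convex combination of subgradients. The second keeps $u_{\max}$ consistent with $c$. Our proof uses both, but we do not claim that they are unavoidable.

We have also written in three rules on which the analysis in [7] relies: the central cuts are kept, $B^-$ holds only far cuts, and $u$ does not fall along consecutive null steps. Apart from this, the choice of $u$ is free. In particular, one may search the permitted interval downward as in [7].

## 4. Convergence Results

The assumptions are those of [7].

**(A1)** $f$ and $F$ are weakly semismooth. For $f$, this means that $f'(y;d)$ exists and equals $\lim_{t\downarrow0}g_t^\top d$ for all $y,d$ and all choices $g_t\in\partial_Cf(y+td)$.

**(A2)** The set $\{x: f(x)\le f(x^1)\}$ is compact.

**(A3)** The set $\{x:F(x)\le0\}$ is bounded.

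**(A4)** There is a point $\tilde x$ with $F(\tilde x)<0$.

**Lemma 1.** *Every solution computed in Step 2 satisfies*

$$u\|d\|^2\le -v\le\|g\|\,\|d\|,\qquad\text{and hence}\qquad \|d\|\le \frac{ru_{\max}}{u}\,\varepsilon\le rR\varepsilon. \tag{7}$$

*If $B^-=\varnothing$, then*

$$-ud=p+cq, \tag{8}$$

*where $p$ is a convex combination of slopes in $B^+$, and $q$ is a convex combination of slopes of cuts $\ell\in B^P$ with $\ell(d)=H^P(d)$.*

*Proof.* Optimality in (3) means that $-ud\in\partial\varphi(d)$. Hence $0=\varphi(0)\ge v+u\|d\|^2$. The central cuts give $v\ge g^\top d$, and (7) follows. If $B^-=\varnothing$, then $\partial\varphi(d)=\partial H^+(d)+c\,\partial H^P(d)$. The subdifferential of a finite maximum of affine functions is the convex hull of the active slopes, which gives (8). □

**Lemma 2.** *Under (A1), whenever Step 6(b) is reached, condition (6) holds for all $t$ in some nonempty open subinterval of $(0,1)$. Trying the dyadic points $1,\frac12,\frac14,\frac34,\dots$ therefore completes that step in finitely many trials.*

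*Proof.* Put

$$\sigma=\rho v-c\,[P(x+d)-P(x)],\qquad \psi(t)=f(x+td)-f(x)-\sigma t.$$

Then $\psi(0)=0$, and the failed descent test gives $\psi(1)>(m-\rho)v\ge0$. Let $t_0$ be the last zero of $\psi$ in $[0,1]$, so that $\psi>0$ on $(t_0,1]$. Being Lipschitz, $\psi$ is the integral of its derivative, so $\psi'(\tau)>0$ for some $\tau\in(t_0,1)$. By (A1), $g_f(x+td)^\top d>\sigma$ for all $t$ slightly larger than $\tau$. For these $t$, the cut at $x+td$ also satisfies

$$\ell(d)=\psi(t)+t\sigma+(1-t)\,g_f(x+td)^\top d>\sigma.$$

Thus $\bar\ell(d)>\sigma$, which gives (6). □

**Theorem 3.** *Under (A1)–(A4), for every $\varepsilon>0$ and $\delta>0$, the amended Algorithm 1 stops after finitely many steps. Its final $x$, $c$, and $g^*$ satisfy*

$$\|g^*\|\le\delta,\qquad g^*\in\partial^G_\varepsilon f(x)+c\,\partial^G_\varepsilon F_+(x). \tag{9}$$

*Proof.* Both stopping tests use only subgradients taken within distance $\varepsilon$ of $x$, so (9) holds at termination. By Lemma 2, every step can be carried out. Suppose that the algorithm runs forever. Each pass from Step 2 ends with a doubling of $c$, a serious step, a failed stationarity test, or a null step. We show that each occurs only finitely often.

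By (A2), $f_*=\inf f$ is finite. The quantity

$$\Phi=\frac{f(x)-f_*}{c}+P(x)\ge P(x)\ge0$$

increases neither at a serious step nor when $c$ is doubled. So every center satisfies $F(x)\le\Phi_1$, where $\Phi_1$ is the initial value. Put $s=-F(\tilde x)>0$. By convexity, the point $\tilde x+\frac{s}{s+\Phi_1}(x-\tilde x)$ is feasible, so the centers are bounded by (A3). By (7), all points $x+td$ with $0\le t\le1$ then lie in one ball, of radius $D$ say, around $\tilde x$. Let $L$ bound $\|g_f\|$ and $\|g_P\|$ on this ball.

*(i) Doublings.* When $c$ is doubled, (8) holds and $\|ud\|\le u_{\max}\theta<\delta$. Each cut $\ell$ contributing to $q$ has $P(x)+\ell(d)>0$. It was therefore taken at an infeasible point, since otherwise $P(x)+\ell\equiv0$. Hence it comes from a linearization of $F$, and $P(x)+\ell(\tilde x-x)\le F(\tilde x)=-s$. Subtracting these two inequalities and averaging gives $q^\top(x+d-\tilde x)>s$. Consequently

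$$cs<(-ud-p)^\top(x+d-\tilde x)\le(\delta+L)D.$$

So $c$ is doubled finitely often. From now on we consider only passes after the last doubling.

*(ii) Serious steps.* Put $G=(1+c)L$, so that $u_{\max}\le G/(r\varepsilon)$. Whenever $\|d\|>\theta$, (7) gives

$$-v\ge \frac{u_{\max}}{R}\,\theta^2=\frac{r^2\delta^2}{Ru_{\max}}\ge\frac{r^3\delta^2\varepsilon}{RG}=:\eta>0. \tag{10}$$

Each serious step thus lowers $\Phi\ge0$ by at least $m\eta/c$, so there are finitely many. From some pass on, Step 1 is not visited, and $x$, $g$, $u_{\max}$, and $\theta$ are fixed.

*(iii) Failed stationarity tests.* If there were infinitely many, then by (4) one of them would leave $u_{\min}\ge ru_{\max}$. That test deletes all far cuts, and by (7) no far cut is created afterward. At the next test, therefore, $B^-=\varnothing$ and nothing is deleted. By (8), the set (5) contains $-ud$, whose norm is at most $u_{\max}\theta<\delta$. The algorithm would stop.

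*(iv) Null steps.* Eventually every pass is a null step, so $u$ is nondecreasing. Case (a) requires $\|d\|>\varepsilon$, hence $u<ru_{\max}$ by (7), and it applies $T$ to $u$. By (4), it occurs finitely often. Index the remaining passes, all in case (b), by $k$.

Deleting constraints with zero multipliers preserves the solution and value of (2). Adding cuts and raising $u$ can only increase the objective in (3). Strong convexity therefore gives

$$0\ge z_{k+1}\ge z_k+\frac{u_k}2\|d_{k+1}-d_k\|^2,$$

so $d_{k+1}-d_k\to0$. The two new cuts, with weights $1$ and $c$, sum to an affine minorant of $\varphi_{k+1}$. Its slope has norm at most $G$, and by (6) its value at $d_k$ is at least $\rho v_k$. Hence

$$v_{k+1}\ge\rho v_k-G\|d_{k+1}-d_k\|.$$

By (7) and (10), $\bar v=\limsup v_k$ is finite and at most $-\eta$. The last inequality gives $\bar v\ge\rho\bar v$, which is impossible for $\bar v<0$ and $\rho<1$. □

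**Remark 4.** Each slope in $B^P$ is zero or a subgradient of $F$. The final vector therefore also satisfies

$$g^*\in\partial^G_\varepsilon f(x)+\lambda\,\partial^G_\varepsilon F(x)\quad\text{for some }\lambda\in[0,c]. \tag{11}$$

This is the printed conclusion of [7], with a multiplier in place of the penalty coefficient. If the constant cut $\ell\equiv-P(x)$ is kept in $B^P$ permanently, as in the subproblem of [7], the same proof gives finite termination with $\|g^*\|\le\delta$ and (11).

## 5. Counterexamples to the Printed Version

Both examples have $n=1$ and satisfy (A1)–(A4). In this section, step numbers refer to the algorithm printed in [7].

**Example 1 (the printed conclusion fails).** Take

$$f(x)=|x|,\qquad F(x)=|x-2|-3,\qquad x^1=0,\quad c_1=2,\quad \varepsilon=1,\quad\delta=\tfrac12.$$

The origin is the unique minimizer of $e(\cdot,c)$ for every $c>0$. A serious step cannot increase $e$, so the center never moves. Throughout the run $c\ge2$, and

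$$\partial^G_\varepsilon f(0)+c\,\partial^G_\varepsilon F(0)=[-1-c,\,1-c].$$

Every element of this interval has absolute value at least $1>\delta$. The conclusion of [7, Theorem 5] can never hold.

**Example 2 (the printed slope test can stall).** Take

$$f(x)=-\frac{\sin 4\pi x}{4\pi}+(|x|-2)_+,\qquad F(x)=|x|-\tfrac14,\qquad x^1=0,\quad g_F(0)=0,$$

with $c_1=r=\delta=\frac12$, $\varepsilon=2$, and $\rho=\frac34$. Then $u_{\max}=1$ and $\theta=\frac14$. At each of the points $0,\frac12,1$ we have $f=0$ and $f'=-1$.

For $u=1$, the first subproblem gives $d=1$ and $v=-1$. Descent fails, so Step 2 selects this $u$. Since $\theta<|d|\le\varepsilon$, the method reaches Step 6(b), whose test is $(g_f+cg_F)d\ge\rho v$. The test holds, as $-\frac12\ge-\frac34$. The inserted cuts are $-w$ for $f$, after shifting, and $w-\frac14$ for $F$.

The next subproblem with $u=1$ minimizes

$$-w+\tfrac12\big(w-\tfrac14\big)_++\tfrac12w^2,$$

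which gives $d=\frac12$ and $v=-\frac38$. Again descent fails and $\theta<|d|\le\varepsilon$. The test holds, as $-\frac14\ge-\frac9{32}$, and the same two cuts are inserted. This null step repeats forever. The run is identical if $F$ is replaced by $F_+$, so that replacement alone does not repair the theorem.

## 6. Conclusion

Theorem 5 of [7] needs a correction to its conclusion and to its algorithm. With the amendments of Section 3, the method stops at a point satisfying (9) under the original assumptions. The proof uses weak semismoothness only to make the line search finite, and it uses the compact level set only to bound $f$ from below. As in [7], the result concerns approximate stationarity of the penalty function and does not assert that the final point is feasible.
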